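# A Converse to Burke's Theorem for Poisson-Fed Systems: When Does the Completion Counter Certify the Response to Load?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of a system's work in progress (WIP) to a change of load can sometimes be predicted from its spontaneous fluctuations. Sufficiency of the WIP for the load guarantees this prediction, but the test proposed for sufficiency requires moving the load. We show that the count of completed jobs gives a passive guarantee. Consider any Markov system, on a general state space, that receives Poisson arrivals, conserves jobs, and is stable at all loads near the present one. If its stationary completions are Poisson, then its WIP is independent of past completions: the first half of Burke's theorem implies the second. Both properties then hold at every stable load, the WIP law at each such load is an exponential tilt of the present one, and the passive prediction is exact. These conclusions persist, at the sampling times, when the counter is read at any fixed interval. For bounded-rate chains whose state law can be recovered from the way they drain, Poisson completions are equivalent to quasi-reversibility; without that hypothesis they are strictly weaker. We deduce that an exponential line with a finite buffer, or a delayed autoscaler that only adds replicas at large backlogs, has neither Poisson completions nor a sufficient or time-reversible WIP. When completions are not Poisson, an exact formula still recovers the WIP law at higher loads, under stability and an exponential moment condition. All results concern laws; we do not study finite-sample power.

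## 1 Introduction

Before sending more traffic to a service, an operator wants to know how its backlog will change. Casamayor Pujol, Rouska and Sedlak (2026) ask when ordinary telemetry can answer this. Their top-level operational equilibrium (TLOE) combines stationarity (S), sufficiency (F) of an aggregate for the controls, and time-reversibility (R) of that aggregate. For load control of a tandem the aggregate is the WIP, and its autocovariance gives the response.

The condition that supports their prediction is also the hardest to check. Their test of (F) needs changes of the load, and for one blocking model they estimate its cost at about 253,000 autocorrelation times. Their test of (R) is passive, but (R) plays no part in their prediction, and the test loses its power under coarse sampling. We therefore ask: **can the prediction be certified without moving the load, from a counter of completed jobs alone?**

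The question has a classical form. Burke (1956) proved that a stationary M/M/1 queue has Poisson departures, and also that its queue length is independent of past departures. The second property is the one that makes the prediction exact, but only the first is visible in a counter. We prove that the first implies the second, whatever the system does internally.

### Contributions

1. **A converse to Burke's theorem** (Theorem 1). In a Poisson-fed, job-conserving Markov system that is stable near the present load, Poisson completions are equivalent to independence of the WIP from past completions. Either property fixes the WIP law at every stable load. Any sampling interval is allowed.
2. **A passive certificate** (Corollaries 1 and 2). Under the same assumptions, Poisson completions make the prediction exact. So does (R) at the WIP, if arrivals and completions never coincide.
3. **The gap to sufficiency** (Theorem 2, Proposition 2). For drain-observable chains with bounded rates, Poisson completions are equivalent to (F) at the WIP and to quasi-reversibility. A two-server example shows that drain-observability cannot be dropped.
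4. **Blocking and autoscaling** (Section 5). Poisson completions fail for exponential lines with a finite buffer. In an exponential pool with delayed scaling, they force scale-ups and scale-downs to be equally frequent at every large backlog.
5. **When the certificate fails** (Section 6). Under stability and moment conditions, the law of the counter gives the exact correction to the predicted WIP law at higher loads. For bounded observables, the irreversibility of the WIP bounds the linear-response error.

**What is borrowed.** We use the likelihood ratio of Poisson processes, the time-reversal argument of Reich (1957), and the standard consequences of quasi-reversibility (Muntz, 1972; Kelly, 1979). Proposition 1 is an elementary instance of likelihood-ratio sensitivity analysis. We have not found the step from Poisson completions to independence, for a general system, in the literature.

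**Scope.** There is one class of jobs, arrivals are Poisson, and the only control is their rate. Service laws, routing, scheduling and internal controllers are unrestricted except where stated.

## 2 Setting and background

| Symbol or term | Meaning | Introduced |
|---|---|---|
| $X_t$, $N_t$ | state and WIP | §2.1 |
| $A_t$, $D_t$ | arrivals and completions in $(0,t]$ | §2.1 |
| $\pi_\lambda$, $p_\lambda$, $G_\lambda$ | stationary law, WIP law, its generating function | §2.1 |
| interior load | a load inside an open interval of stable loads | §2.1 |
| $\mathbb T$, $\mathcal D_t$ | reading times; history of the counter | §3 |
| (P) | the completion counts are Poisson | §3 |
| $K_+,K_-,K_0$ | arrival, completion and internal transitions | §4.4 |

*Table 1: Notation.*

### 2.1 State, load and counters

The state $X_t$ takes values in a standard Borel space, and the WIP is $N_t=N(X_t)\in\{0,1,2,\dots\}$. We make three assumptions throughout.

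- **(M1) Conservation.** $N_t=N_0+A_t-D_t$.
- **(M2) Poisson load.** $A$ is a Poisson process of rate $\lambda$. The trajectory of $(X,D)$ up to time $t$ is a function of $X_0$, the arrivals up to $t$, and an internal noise. These three inputs are independent. Neither the function nor the law of the noise depends on $\lambda$.
- **(M3) Markov property.** Write $P_x^\lambda$ for the law of $(X,A,D)$ started at $x$. Given the history up to time $s$, the process $(X_{s+t},A_{s+t}-A_s,D_{s+t}-D_s)_{t\ge0}$ has law $P^\lambda_{X_s}$.

The state may contain residual service times and the memory of a controller. A rejected job counts as an immediate completion.

A load $\lambda$ is *stable* if the law of $X_t$ converges in total variation, from every initial state, to one law $\pi_\lambda$. It is *interior* if it belongs to an open interval of stable loads. Put
$$p_\lambda(n)=\pi_\lambda(N=n),\qquad G_\lambda(z)=\sum_n p_\lambda(n)z^n\in(0,\infty]\quad(z>0).$$
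Unadorned $P$, $E$, $\pi$, $p$ and $G$ refer to the steady state at the present load $\lambda$. We write $\nu(f)$ for $\int f\,d\nu$.

### 2.2 Changing the load

By (M2), the density of $P_x^{\lambda z}$ with respect to $P_x^\lambda$ on the history up to time $t$ is $z^{A_t}e^{-\lambda t(z-1)}$. Substituting $A_t=D_t+N_t-N_0$ gives
$$
E_x^\lambda\big[z^{D_t}H\big]=e^{\lambda t(z-1)}\,z^{N(x)}\,E_x^{\lambda z}\big[z^{-N_t}H\big] \tag{1}
$$
for every $z>0$ and every non-negative function $H$ of that history. Weighting the completions thus amounts to changing the load, up to a factor at each end of the window.

### 2.3 The response identity

For a function $a$ of the WIP, define the step response and the passive prediction by
$$
R_a(\tau)=\partial_h\,E_\pi^{\lambda e^h}\big[a(N_\tau)\big]\Big|_{h=0},\qquad
\widehat R_a(\tau)=\operatorname{Cov}(a(N_0),N_0)-\operatorname{Cov}(a(N_\tau),N_0).
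$$
The second is the prediction of Casamayor Pujol et al. (2026) with the WIP as conjugate.

**Proposition 1.** *If $\lambda$ is stable and $N$ and $a(N)$ have finite variance, then*
$$
R_a(\tau)-\widehat R_a(\tau)=\operatorname{Cov}(a(N_\tau),D_\tau). \tag{2}
$$
*For $a(n)=n$ this error equals $\tfrac12(\lambda\tau-\operatorname{Var}D_\tau)$.*

*Proof.* Differentiating the density of §2.2 gives $R_a(\tau)=\operatorname{Cov}(a(N_\tau),A_\tau)$. The exchange of derivative and expectation is justified by Cauchy–Schwarz, since $A_\tau$ has all exponential moments. Now (M1) gives (2).

The variables $N_0$ and $A_\tau$ are independent, and $N_\tau+D_\tau=N_0+A_\tau$. Taking variances yields $\operatorname{Var}D_\tau+2\operatorname{Cov}(N_\tau,D_\tau)=\lambda\tau$. ∎

## 3 Definition

The counter is read at the times in $\mathbb T$, which is either $[0,\infty)$ or $\{0,\Delta,2\Delta,\dots\}$ for a fixed $\Delta>0$. Let $\mathcal D_t=\sigma(D_s:s\in\mathbb T,\ s\le t)$.

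**Definition 1 (Poisson completions).** Condition **(P)** holds at a stable load $\lambda$ if, in steady state, $D_t-D_s$ is independent of $\mathcal D_s$ and Poisson with mean $\lambda(t-s)$ for all $s<t$ in $\mathbb T$.

The condition involves one load and one counter. It says nothing explicit about the WIP, or about which arrival belongs to which completion.

**Remark 1 (A thermodynamic reading).** Take $0=t_0<\dots<t_m$ in $\mathbb T$. Start in steady state and apply the load $\lambda z_k$ on $(t_{k-1},t_k]$. With $z_0=z_{m+1}=1$, repeated use of (1) gives
$$
E^{\text{schedule}}\prod_{k=0}^m\Big(\frac{z_{k+1}}{z_k}\Big)^{N_{t_k}}
=E\prod_{k=1}^m z_k^{\,D_{t_k}-D_{t_{k-1}}}e^{-\lambda(t_k-t_{k-1})(z_k-1)} .
$$
Hence (P) holds if and only if the left side equals $1$ for every schedule. This is the identity of Hatano and Sasa (2001) for closed cycles, with the WIP in place of the true conjugate.

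## 4 Structure of the condition

### 4.1 Future completions reveal the present backlog

**Lemma 1.** *Let $z\ge1$ and let $\lambda z$ be stable. For every initial law $\nu$,*
$$
\lim_{t\to\infty}e^{-\lambda t(z-1)}E_\nu^\lambda\big[z^{D_t}\big]=\nu(z^N)\,G_{\lambda z}(1/z)\in(0,\infty]. \tag{3}
$$

*Proof.* Put $u_t(x)=E_x^{\lambda z}[z^{-N_t}]\in(0,1]$. By (1), the expression under the limit is $\nu(z^Nu_t)$. By stability, $u_t(x)\to G_{\lambda z}(1/z)>0$ for every $x$. Use dominated convergence if $\nu(z^N)<\infty$, and Fatou's lemma otherwise. ∎

The limit depends on the initial law only through the WIP. The system eventually forgets everything else about its initial state, but the jobs it held at time $0$ remain in the count.

### 4.2 The converse theorem

**Theorem 1 (Converse to Burke's theorem).** *Let $\lambda$ be an interior load. The following are equivalent.*

- *(a) Condition (P) holds at $\lambda$.*
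- *(b) In steady state, $N_t$ is independent of $\mathcal D_t$ for every $t\in\mathbb T$.*

*If they hold, then for every stable load $\lambda z$ we have $G(z)<\infty$, both (a) and (b) hold at $\lambda z$, and*
$$
p_{\lambda z}(n)=\frac{z^n\,p(n)}{G(z)}. \tag{4}
$$

*Proof.* *(a) implies (b).* Fix $s\in\mathbb T$ and $B\in\mathcal D_s$ with $P(B)>0$. Let $\nu$ be the law of $X_s$ given $B$. By (M3) and (a), $D_t$ is Poisson with mean $\lambda t$ under $P_\nu^\lambda$, for every $t\in\mathbb T$. The expression under the limit in (3) is therefore $1$ along $\mathbb T$, and
$$
E\big[z^{N_s}\mid B\big]=\frac1{G_{\lambda z}(1/z)}\qquad\text{whenever } z\ge1 \text{ and } \lambda z \text{ is stable}. \tag{5}
$$
The right side is finite and does not depend on $B$. Since $\lambda$ is interior, (5) holds on an interval $[1,1+\varepsilon]$. Two convergent power series that agree on an interval have the same coefficients. So the conditional law of $N_s$ is the same for every $B$, which is (b).

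*(b) implies (a).* Take $s<t$ in $\mathbb T$, $B\in\mathcal D_s$ and $0<z\le1$. By (M1) and (M2),
$$
E\big[1_B\,z^{D_t-D_s}z^{N_t}\big]=E\big[1_B\,z^{N_s}z^{A_t-A_s}\big]=e^{\lambda(t-s)(z-1)}E\big[1_B\,z^{N_s}\big].
$$
Apply (b) at time $t$ on the left and at time $s$ on the right, and cancel $G(z)$. This leaves $E[1_Bz^{D_t-D_s}]=P(B)e^{\lambda(t-s)(z-1)}$, which is (a).

*Other loads.* Let $z>0$ satisfy $G(z)<\infty$, and define the law $\nu_z=z^N\pi/G(z)$. For $t\in\mathbb T$ and $B\in\mathcal D_t$, the change of measure and (b) give
$$
\begin{aligned}
P_{\nu_z}^{\lambda z}(B,\,N_t=n)
&=\frac{e^{-\lambda t(z-1)}}{G(z)}\,E\big[z^{N_0+A_t};\,B,\,N_t=n\big]\\
&=\frac{z^np(n)}{G(z)}\cdot e^{-\lambda t(z-1)}E\big[z^{D_t};\,B\big].
\end{aligned}\tag{6}
$$
By (a), the last factor is the probability of $B$ for a Poisson process of rate $\lambda z$. Thus, under $P^{\lambda z}_{\nu_z}$, the counts are Poisson of rate $\lambda z$. At every $t\in\mathbb T$, the WIP is independent of $\mathcal D_t$ and has the law on the right of (4).

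Now let $\lambda z$ be stable. Then $G(z)<\infty$, trivially if $z\le1$ and by (5) if $z>1$. Apply (6) to the window $[s,s+t]$ and let $s\to\infty$ in $\mathbb T$. The law of $X_s$ tends to $\pi_{\lambda z}$ in total variation, so the same statements hold in the steady state at $\lambda z$. ∎

No moment of the WIP was assumed: its exponential tail is part of the conclusion. Nor is $\nu_z$ claimed to be stationary. It need not be (Proposition 2), although its WIP and its counter behave as if it were.

### 4.3 What the condition gives

**Corollary 1 (Certificate).** *Let (P) hold at an interior load $\lambda$.*

- *(a) $R_a(\tau)=\widehat R_a(\tau)$ for every $\tau\in\mathbb T$ and every $a(N)$ of finite variance.*
- *(b) If $X$ is an irreducible chain with finitely many states at each WIP level, then $\lambda z$ is stable if and only if $G(z)<\infty$.*

*Proof.* (a) By Theorem 1, $N$ has finite variance and $N_\tau$ is independent of $D_\tau$. So the right side of (2) is zero.

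(b) Necessity is in Theorem 1. If $G(z)<\infty$, then by (6) the law of $N_t$ under $P^{\lambda z}_{\nu_z}$ is constant along $\mathbb T$. A chain that is not positive recurrent would give each finite level a probability tending to zero. ∎

In case (b), the maximum throughput can be read from the WIP law at a single load. It is $\lambda$ times the radius of convergence of $G$.

**Corollary 2 (Reversibility certifies the prediction).** *Let $\lambda$ be interior, and suppose that arrivals and completions never coincide. If $N$ is time-reversible, then (P) holds in continuous time, and so do (4) and Corollary 1.*

*Proof.* This is Reich's argument. Completions are the upward jumps of the reversed path of $N$. By reversibility they have the law of the arrivals. ∎

**Remark 2 (Product form in series).** Connect in series several systems that satisfy (P) in continuous time at a common interior load, and start them from independent steady states. Their WIPs are then independent at every time $t$. Indeed, everything downstream of the first system is a function of its completions up to $t$ and of independent randomness. By Theorem 1(b), it is independent of the first WIP. Its input is Poisson, so the argument repeats.

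### 4.4 When (P) is the same as sufficiency

From here to the end of Section 5, $\mathbb T=[0,\infty)$ and $X$ is an irreducible countable chain with bounded rates. The load $\lambda$ lies in an open interval $\Theta$ of stable loads. The generator is
$$
L_\lambda=K_0+K_-+\lambda(K_+-I).
$$
Here $K_+$ is a stochastic matrix that raises $N$ by one, and $K_-$ holds the completion rates and lowers $N$ by one. The matrix $K_0$ holds the internal rates and preserves $N$. Its diagonal makes the rows of $K_0+K_-$ sum to zero.

Write $1_n$ for the indicator of $\{N=n\}$, and put
$$
M=K_0+\lambda K_+,\qquad \delta=\pi K_--\lambda\pi .
$$
Stationarity says $\pi M=-\delta$. The chain is *quasi-reversible* if $\delta=0$. Condition (F) at the WIP says that $\pi_{\lambda'}/\pi$ is a function of $N$ for every $\lambda'\in\Theta$.

Consider the event that $(0,t]$ contains exactly $k$ completions and $N_t=n$. Its density in the completion times is
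$$
e^{-\lambda t}\,\pi\,e^{s_0M}K_-e^{s_1M}\cdots K_-e^{s_kM}\,1_n, \tag{7}
$$
where $s_0,\dots,s_k$ are the lengths into which those times cut $(0,t]$.

**Lemma 2.** *Under (P), $\pi K_-^k1_n=\lambda^kp(n)$ for all $k,n\ge0$. Moreover $\delta\,w\,1_n=0$ for every finite product $w$ of the matrices $M$ and $K_-$.*

*Proof.* By Theorem 1, (7) equals $e^{-\lambda t}\lambda^kp(n)$. By continuity this holds for all $s_i\ge0$. Cancel $e^{-\lambda t}$ and compare Taylor coefficients at $s=0$. Then $\pi w1_n$ equals $\lambda^kp(n)$ if $w=K_-^k$, and equals $0$ if $w$ contains a factor $M$. In both cases $\pi K_-w1_n=\lambda\pi w1_n$. ∎

**Definition 2.** The chain is *drain-observable* if its WIP levels are finite and, with arrivals switched off, distinct initial laws on the same level give distinct laws of the completion process.

Let $\mathcal W_n$ be the span of the functions $w\,1_{n-k}$, where $0\le k\le n$ and $w$ is a product of $K_0$ and $K_-$ with $k$ factors $K_-$. These functions are supported on level $n$. With arrivals off, the densities of the completion process are power series with these coefficients. Since $1_n\in\mathcal W_n$, drain-observability means that the levels are finite and $\mathcal W_n$ contains every function on level $n$.

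**Theorem 2.** *Quasi-reversibility is equivalent to (F) at the WIP, and implies (P). If the chain is drain-observable, then (P) implies quasi-reversibility.*

*Proof.* The first sentence is standard, and we include the short argument. Because $K_\pm$ shift the level by one,
$$
(z^N\pi)L_{\lambda z}=z^N(\pi M+z\delta)=(z-1)\,z^N\delta. \tag{8}
$$
If $\delta=0$, then $\pi M=0$ and (7) gives (P). For $\lambda z\in\Theta$, the measure $z^N\pi$ is then summable by Theorem 1 and invariant by (8). This gives (F).

Conversely, let $\pi_{\lambda z}=f(N)\pi$ for some $z\ne1$. Balance the flow between levels $n$ and $n+1$ at the two loads. This gives $\pi K_-1_n=\lambda p(n)$ and $f(n+1)\,\pi K_-1_n=\lambda zf(n)p(n)$. Hence $f(n)\propto z^n$, and (8) gives $\delta=0$.

Now assume (P) and drain-observability. We show by induction on $n$ that $\delta$ vanishes on level $n$. Take a generator $w1_{n-k}$ of $\mathcal W_n$, and replace every $K_0$ in $w$ by $M$ to obtain $\tilde w$. Applying $K_+$ to a function lowers the level of its support by one. So $\tilde w1_{n-k}-w1_{n-k}$ is supported below level $n$, where $\delta$ vanishes by the induction hypothesis. Lemma 2 gives $\delta\,\tilde w1_{n-k}=0$. Hence $\delta$ annihilates $\mathcal W_n$, which contains every function on level $n$. ∎

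Conditions (F) and (R) are logically independent in general (Casamayor Pujol et al., 2026). For load control of a drain-observable chain, with the WIP as aggregate, Corollary 2 and Theorem 2 show that **(R) implies (F)**. TLOE then reduces to (S) and (R).

**Proposition 2.** *There is a chain with finite levels that satisfies (P) at every load in $(0,2\mu)$, but not (F) at the WIP.*

*Proof.* Take two exponential servers with occupancies $(n_1,n_2)$ and a mode $m\in\{0,1\}$.

- In mode 0 they work in parallel at rate $\mu$ each, and an arrival chooses one at random.
- In mode 1 they work in series at rate $2\mu$ each.

Every completion sets $m=1$, and the mode returns to 0 at rate $\gamma>0$.

Let $\rho=\lambda/(2\mu)$ and $\varpi(n_1,n_2)=(1-\rho)^2\rho^{n_1+n_2}$. With the mode frozen at either value, the system is a quasi-reversible Jackson network with stationary law $\varpi$. Let $Q$ generate the return to mode 0, and let $e_1$ be the point mass at mode 1. For every law $\eta$ of the mode,
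$$
(\varpi\otimes\eta)M=\varpi\otimes(\eta Q),\qquad(\varpi\otimes\eta)K_-=\lambda\,\varpi\otimes e_1 .
$$
So $\pi=\varpi\otimes\eta$ with $\eta(1)=\lambda/(\lambda+\gamma)$. The sum of (7) over $n$ is $e^{-\lambda t}\lambda^k$, which proves (P). However, $\pi_\lambda\propto\rho^{N}(\lambda/\gamma)^m$, so the dependence on the load passes through $N+m$ rather than $N$. ∎

The mode does affect the WIP: a job entering an empty system leaves at initial rate $\mu$ in mode 0 and at initial rate zero in mode 1. Nevertheless, Corollary 1 makes the prediction with conjugate $N$ exact for every $a$ and $\tau$. Comparing those step responses with their predictions cannot detect this failure of (F).

## 5 Service chains and autoscalers

### 5.1 Lines are drain-observable

A *line* is a chain whose states are occupancy vectors $(n_1,\dots,n_J)$. Arrivals join stage 1. A job moves from stage $k$ to stage $k+1$, or leaves if $k=J$, at a bounded rate that may depend on the whole state. We require this rate to be positive whenever $k$ is the last non-empty stage.

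This covers multi-server stages and shared processors. It also covers blocking before or after service, provided a job is counted at stage $k$ from the end of its service at stage $k-1$.

**Lemma 3.** *Every line is drain-observable.*

*Proof.* Encode a state on level $n$ by the numbers $r_1\le\dots\le r_n$ of stages that its jobs have left to complete. Define
$$
f_r=K_0^{r_1-1}K_-\,K_0^{r_2-1}K_-\cdots K_0^{r_n-1}K_-\,1_0\in\mathcal W_n .
$$
The value $f_r(r')$ is a sum over paths from $r'$ whose $i$-th completion occurs at step $r_1+\dots+r_i$. Each step is either a move or a diagonal entry of $K_0$.

From $r'$, making $i$ completions takes at least $r'_1+\dots+r'_i$ moves. So $f_r(r')=0$ unless every partial sum of $r'$ is at most the corresponding partial sum of $r$.

If $r'=r$, every step must be a move, so all terms are non-negative. The path that always advances the foremost job has positive weight. The matrix $(f_r(r'))$ is therefore triangular in a partial order, with non-zero diagonal. ∎

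### 5.2 A finite buffer always breaks (P)

**Corollary 3.** *Suppose stage $j$ of a line has bounded occupancy. Suppose any later stages are ordinary exponential single servers that do not affect the stages before them. Then at every interior load (P) fails, and so do (F) and (R) at the WIP.*

*Proof.* By Theorem 2, Lemma 3 and Corollary 2, it suffices to exclude $\delta=0$.

If $j=J$, a state with maximal $n_J$ cannot be entered by a completion. At that state $\pi K_-=0<\lambda\pi$.

If $j<J$ and $\delta=0$, then $\mu_J\pi(y,m+1)=\lambda\pi(y,m)$, where $y$ is the state of the first $J-1$ stages and $\mu_J$ is the last service rate. Hence $\pi(y,m)\propto\pi'(y)(\lambda/\mu_J)^m$, where $\pi'$ is the stationary law of the shorter line. A completion of the shorter line never leads to a state with $m=0$. So the equation $\pi M=0$ at the states $(y,0)$ reads $\pi'M'=0$, where $M'$ is the corresponding matrix of the shorter line. That line is therefore quasi-reversible too. Repeating this reduces to the case $j=J$. ∎

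In an exponential line with finite buffers, take $j$ to be the last buffered stage. The failure that Casamayor Pujol et al. (2026) compute for two stages thus holds for all lengths, service rates and finite buffer sizes.

### 5.3 A delayed autoscaler cannot be both elastic and Poisson

A *delayed pool* is a chain with a replica count $C=C(x)\in\{0,\dots,\bar c\}$ and total completion rate $\mu\min(N,C)$, in which only internal transitions change $C$. The controller may record arrivals and completions and use countably many states of memory. It just cannot change the capacity at the very instant of such an event. We do not assume drain-observability.

**Theorem 3.** *Let a delayed pool satisfy (P) at an interior load $\lambda$.*

- *(a) Every replica count $c$ that occurs satisfies $c\mu>\lambda$.*
- *(b) The WIP law is a mixture of the M/M/$c$ laws for those counts.*
- *(c) At each backlog $m>2\bar c$ and for each $c$, switches from $\{C\le c\}$ to $\{C>c\}$ have the same stationary rate as switches in the opposite direction.*

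*Proof.* Let $p(n,c)=\pi(N=n,C=c)$. Completions preserve $C$, so Lemma 2 gives
$$
\sum_c p(n+k,c)\prod_{i=1}^k\mu\min(n+i,c)=\lambda^kp(n). \tag{9}
$$
Fix $m\ge2\bar c$ and $0\le k\le\bar c$, and put $n=m-k\ge\bar c$. Subtract $\lambda$ times (9) from the same equation with $k+1$ in place of $k$:
$$
\sum_{c=0}^{\bar c}(\mu c)^k\big[\mu c\,p(m+1,c)-\lambda p(m,c)\big]=0,\qquad k=0,\dots,\bar c .
$$
The Vandermonde matrix is invertible, so
$$
\mu c\,p(m+1,c)=\lambda p(m,c)\qquad(m\ge2\bar c). \tag{10}
$$

(a) If a count $c$ occurs, then $p(m,c)>0$ for all large $m$, since arrivals preserve $C$. Equation (10) and summability force $c\mu>\lambda$.

(b) Put $g_c(m)=\prod_{i=1}^m\lambda/(\mu\min(i,c))$, the unnormalised M/M/$c$ law. By (10), $p(m,c)=w_cg_c(m)$ for $m\ge2\bar c$, with $w_c>0$. Insert this in (9) with $k\ge2\bar c$. The result is $p(n)=\sum_cw_cg_c(n)$ for every $n$.

(c) Balance the flow into and out of $\{N=m,\ C\le c\}$. By (10) at $m-1$ and at $m$, the terms due to arrivals and completions cancel. Only the switches remain. ∎

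An autoscaler that adds replicas but never removes them at some backlog above $2\bar c$ contradicts (c). It therefore violates (P), and also (F) and (R) at the WIP. This includes the hysteretic model of Casamayor Pujol et al. (2026), where $\bar c=2$ and one can take $m=8$. The conclusion holds for every reaction rate and every interior load.

Pools that switch and satisfy (P) do exist. Take $\lambda<\mu$, and switch from one replica to two at rate $\alpha g_2(n)/g_1(n)$ and back at rate $\alpha$. This chain is reversible, with $p(n,c)\propto g_c(n)$. It scales the wrong way, as (10) requires: at large backlogs it almost always runs its smallest replica count.

## 6 Using the counter on telemetry

We return to the general setting of Section 2.

### 6.1 Testing (P)

Under (P), the counts in consecutive intervals of length $\Delta$, given their total, are multinomial with equal cell probabilities. Any statistic of these counts thus has an exact conditional null distribution, which does not involve $\lambda$.

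At an interior load, no choice of $\Delta$ hides a wrong prediction from the law of the counts. If (4) fails at some stable load, or the predicted response is wrong at some sampled lag, then the counts violate (P). The number of samples needed to see this is a separate matter (Section 8).

### 6.2 The exact correction when (P) fails

**Theorem 4.** *Let $z>1$, let all loads in $[\lambda,\lambda z]$ be stable, and let $G(z)<\infty$. For $1\le w\le z$ the limit*
$$
\kappa(z,w)=\lim_{t\to\infty,\ t\in\mathbb T}\frac{E\big[z^{D_t}\,w^{D_{2t}-D_t}\big]}{e^{\lambda t(z-1)}\,E\big[w^{D_t}\big]}
$$
*exists, and*
$$
G_{\lambda z}(w/z)=\kappa(z,w)\,\frac{G(w)}{G(z)}. \tag{11}
$$
*In particular, (4) holds at the load $\lambda z$ if and only if $\kappa(z,\cdot)\equiv1$ on $[1,z]$.*

*Proof.* Put $u_t(y)=E_y^{\lambda w}[w^{-N_t}]$. Applying (1) to each of the two windows shows that the numerator equals
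$$
e^{\lambda t(z+w-2)}\int\pi(dx)\,z^{N(x)}\,E_x^{\lambda z}\big[(w/z)^{N_t}u_t(X_t)\big].
$$
The function $(w/z)^Nu_t$ takes values in $[0,1]$ and converges pointwise to $(w/z)^NG_{\lambda w}(1/w)$. The law of $X_t$ under $P_x^{\lambda z}$ converges in total variation. So the inner expectation tends to $G_{\lambda z}(w/z)\,G_{\lambda w}(1/w)$. By dominated convergence, the integral tends to $G(z)$ times this number.

By Lemma 1, the denominator is asymptotic to $e^{\lambda t(z+w-2)}G(w)\,G_{\lambda w}(1/w)$. Dividing gives (11). Finally, a generating function is determined by its values on $[1/z,1]$. ∎

Formula (11) uses the law of the WIP and the law of the counter separately. It requires no joint observation of the two, and hence no common clock.

### 6.3 Irreversibility bounds the error

Casamayor Pujol et al. (2026) ask for a quantitative link between top-level irreversibility and prediction error. Let $\Sigma(\tau)$ be the relative entropy of the stationary WIP path on $[0,\tau]$ with respect to its time reversal.

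**Proposition 3.** *Suppose that $\lambda$ is stable, $N$ has finite variance, and arrivals and completions never coincide. If $|a-E\,a(N)|\le1$, then*
$$
\big|R_a(\tau)-\widehat R_a(\tau)\big|\le\sqrt{2\lambda\tau\,\Sigma(\tau)}+\tfrac13\Sigma(\tau).
$$

*Proof.* Assume $\Sigma=\Sigma(\tau)<\infty$. Time reversal maps $(N_\tau,D_\tau)$ to $(N_0,A_\tau)$. So the relative entropy between the laws of these two pairs is at most $\Sigma$.

Put $f(n,k)=\pm(a(n)-E\,a(N))(k-\lambda\tau)$. Since $A_\tau$ is Poisson and independent of $N_0$, for $0<s<3$ we have
$$
\log E\,e^{sf(N_0,A_\tau)}\le\lambda\tau(e^s-1-s)\le\frac{\lambda\tau s^2}{2(1-s/3)} .
$$
The Donsker–Varadhan inequality, with $s=v/(1+v/3)$ and $v>0$, gives
$$E f(N_\tau,D_\tau)\le\Sigma/v+\Sigma/3+\lambda\tau v/2.$$
Optimise over $v$ and use (2). ∎

## 7 Related work

**Output theorems.** Burke (1956) and Reich (1957) obtain Poisson departures and independence together. Muntz (1972) and Kelly (1979) give algebraic conditions on the stationary law that imply both, and use them to build product-form networks. Melamed (1979) derives Poisson traffic from independence conditions between traffic and state, and relates those conditions to quasi-reversibility. This is the closest general theory. It takes independence as a hypothesis, whereas Theorem 1 derives independence of the WIP from the output. Bu, Thapa and Zhao (2026) remark that quasi-reversibility is not necessary for Poisson output. Theorems 1 and 2 identify a part of it that is necessary, and a class in which all of it is.

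**Converses for particular queues.** Finch (1959) and Disney, Farrell and de Morais (1973) characterise M/G/1 queues with Poisson or renewal output. Berman and Westcott (1983) show, for a class of lossless systems, that renewal input and renewal output must have the same interval law. Their comparison of input and output over long windows is a precursor of Lemma 1. Hautphenne et al. (2013) compute the constant term of the departure variance, and the covariance of departures with queue length, for M/M/1/K and M/G/1 queues. These are the second-order quantities of Proposition 1.

**Change of measure and response.** Likelihood-ratio derivatives are classical (Glynn, 1990). Boundary terms of the kind in (1) are familiar from current fluctuations in open particle systems (Harris, Rákos and Schütz, 2005). The passage from one invariant input law to its tilts has an analogue for cellular automata with conserved quantities (Kari and Taati, 2015). Harada and Sasa (2005) and Gu (2026) relate violations of fluctuation–response identities to dissipation. Proposition 3 uses the entropy method of Dechant and Sasa (2020), applied to the WIP path alone. That restriction matters because the full state of a line has infinite entropy production.

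## 8 Limitations and open problems

1. **Arrivals and controls.** The proofs need Poisson arrivals whose rate is the control. They do not cover bursty or closed-loop sources, or changes of capacity.
2. **Finite data.** We give no power analysis for tests of (P). Theorem 4 identifies a law, but its exponential averages may be expensive to estimate.
3. **Necessity.** Condition (P) is equivalent to the all-orders identity of Remark 1. We do not show that it is necessary for exactness of the linear response alone.
4. **Other aggregates.** Section 5 excludes (R) for every aggregate that determines the WIP. It does not exclude admissible aggregates that fail to determine it.
5. **The sign of the error.** By Proposition 1, the passive prediction underestimates the response of the mean WIP exactly when $\operatorname{Var}D_\tau<\lambda\tau$. We do not know whether every exponential line with blocking satisfies $\operatorname{Var}D_\tau\le\lambda\tau$.

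## 9 Conclusion

In a job-conserving Markov system with Poisson arrivals and an interior load, the two halves of Burke's theorem are equivalent. Poisson completions at that one load fix the WIP law at every stable load and make the passive response prediction exact, at the reading times of any counter. For drain-observable chains with bounded rates, Poisson completions in continuous time are the same as sufficiency of the WIP. In general they are a weaker requirement that still certifies the prediction, and they can be tested without moving the load.
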